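# EXPONENTIALLY SMALL ŁOJASIEWICZ EXPONENTS FOR MINIMIZING DISCRETE HARMONIC MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merlet and Nguyen proved that Alouges' finite difference algorithm for harmonic maps into $S^{l-1}$ converges, at a rate governed by an unspecified Łojasiewicz exponent $\nu$. We study how small $\nu$ can be. For $d,l\ge3$, we construct Dirichlet problems on thin $N$-point subsets of $\mathbf Z^d$ whose unique minimizer has $\nu\le 2^{-cN}$, which is optimal up to the value of $c$. From almost every initial guess near this minimizer, the error of the algorithm is exactly of order $n^{-\nu/(1-2\nu)}$. For $d=2$, $l\ge3$, we obtain $\nu\le2^{-cN^{1/3}}$. The boundary values can be taken arbitrarily close to a closed hemisphere. In contrast, if they lie in a closed hemisphere, every minimizer has $\nu\ge1/4$.

*Key words and phrases.* Łojasiewicz exponent, harmonic maps, Alouges' algorithm, convergence rates, spherical linkages.

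## 1. Introduction.

This paper deals with the minimization of the discrete Dirichlet energy

$$\mathcal D(u)=\frac12\sum_{i\sim j}|u_i-u_j|^2,\qquad u\in M:=\{u:\Omega\to S^{l-1}\,:\,u=g\text{ on }\Gamma\}. \tag{1}$$

Here $\Omega\subset\mathbf Z^d$ is a set of $N$ sites, the sum runs over unordered pairs of neighbors, and every site is joined to $\Gamma\subset\Omega$ by a path in $\Omega$. We call $(\Omega,\Gamma,g)$ a *lattice problem*, and the critical points of $\mathcal D$ on $M$ *discrete harmonic maps*. This is the setting of [13, Section 6] with unit mesh size. Alouges' algorithm [1] is the iteration $u^{n+1}=Tu^n$, where

$$(Tu)_i=\frac{u_i+v_i}{|u_i+v_i|},\qquad v=\operatorname{argmin}\{\mathcal D(u+w):\ w_{|\Gamma}=0,\ w_i\cdot u_i=0\ \ \forall i\}. \tag{2}$$

Merlet and Nguyen [13, Theorem 6.4] proved that $(u^n)$ converges to a discrete harmonic map $\varphi$. If $\nu$ is a Łojasiewicz exponent at $\varphi$, the convergence is geometric for $\nu=1/2$, and otherwise

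$$|u^n-\varphi|\le C\,n^{-\nu/(1-2\nu)}. \tag{3}$$

Their exponent comes from analyticity and is not quantified. One may hope for much more, since $\mathcal D$ is quadratic, its couplings are all equal and attractive, and only nearest neighbors interact. Our first result gives what can be guaranteed.

**Result 1.** *Every discrete harmonic map admits the exponent $6^{-(l+1)N}$. If $g$ takes its values in a closed hemisphere, every minimizer admits the exponent $1/4$.*

Our main result shows that the exponential dependence on $N$ is unavoidable and that the hemisphere cannot be enlarged.

**Result 2.** *Let $d\ge2$, $l\ge3$ and $\varepsilon>0$. For each $K\ge1$ there is a lattice problem with $|g\cdot\mathbf e_l|\le\varepsilon$ that has a unique minimizer $\varphi$, whose best exponent is $2^{-K-1}$. It has at most $CK$ sites if $d\ge3$ and at most $CK^3$ sites if $d=2$, where $C=C(l,\varepsilon)$.*

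The algorithm is then as slow as (3) allows.

**Result 3.** *In these problems, for almost every $u^0$ in a neighborhood of $\varphi$, the error $|u^n-\varphi|$ is bounded above and below by positive multiples of $n^{-1/(2^{K+1}-2)}$.*

So for $d,l\ge3$, which includes the liquid crystal case $d=l=3$, the worst exponent over problems with at most $N$ sites is $2^{-\Theta(N)}$. Our sets $\Omega$ are networks of lattice paths depending on $K$. We make no claim about successive refinements of a fixed smooth domain.

The first half of Result 1 follows directly from the bound of D'Acunto and Kurdyka [5] for polynomials. For a quadratic function on a *single* sphere, the exponent $1/4$ is always admissible, by Gao *et al.* [6]; see [3] for piecewise quadratic functions. The second half of Result 1 adapts reflection and positivity arguments from the continuous theory of maps into a hemisphere (see [9, 14]). Regularity of lattice minimizers has recently been studied in [7]. We know of no earlier family of discrete harmonic maps with exponents tending to zero.

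Repeated squaring is the classical source of exponentially small exponents for polynomials [11]. Chains of bars that are degenerate to high order are known in mechanics [17], and linkages can compute polynomials, in the plane [10] and on the sphere [12]. Cycles wound around the target circle are used in [15] to produce continua of stable Kuramoto equilibria. We use all these ideas. The difficulty here is that (1) offers no rigid bars, only springs that want to shrink. We imitate a bar by a closed geodesic, which is unstable by itself, and we arrange these geodesics so that together they form a *global* minimizer.

Result 1 is proved in Section 2. Section 3 contains two abstract statements, on slow convergence and on penalization. In Section 4 we realize weighted networks inside the lattice, and in Section 5 we build a network that squares its input. Results 2 and 3 are proved in Section 6.

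## 2. Lower bounds on the exponent.

We write $A\asymp B$ when $cB\le A\le CB$ for positive constants $c,C$. Gradients are taken along the manifold under consideration, and $(\mathbf e_i)$ is the canonical basis of $\mathbf R^l$.

**Definition 2.1.** For a critical point $\varphi$ of an analytic function $F$, we let $\nu(\varphi)$ be the supremum of the $\nu\in(0,1/2]$ such that $|F-F(\varphi)|^{1-\nu}\le C|\nabla F|$ near $\varphi$ for some $C$.

Let $A$ be the adjacency matrix of the set $V=\Omega\setminus\Gamma$ of free sites, and let $b_i$ be the sum of the values of $g$ at the neighbors of $i$ in $\Gamma$. A discrete harmonic map $\varphi$ satisfies

$$H\varphi=b,\qquad H:=\operatorname{diag}(\lambda_i)-A,\qquad \lambda_i:=\sum_{j\in\Omega,\ j\sim i}\varphi_i\cdot\varphi_j .$$

On $M$, the function $\frac12\langle u,Hu\rangle-\langle b,u\rangle$ differs from $\mathcal D$ by a constant. Hence

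$$\mathcal D(u)-\mathcal D(\varphi)=\tfrac12\langle u-\varphi,H(u-\varphi)\rangle,\qquad\forall u\in M. \tag{4}$$

**Theorem 2.2.** *Every discrete harmonic map satisfies $\nu(\varphi)\ge6^{-(l+1)N}$.*

*Proof.* By [5], a polynomial of degree $D\ge2$ in $n$ variables admits the exponent $1/(D(3D-3)^{n-1})$ at each critical point. We apply this to the cubic

$$\mathcal L(u,\mu)=\mathcal D(u)-\tfrac12\sum_{i\in V}\mu_i(|u_i|^2-1),$$

which has at most $(l+1)N$ variables. For $u\in M$ and $\mu_i=u_i\cdot\partial_{u_i}\mathcal D(u)$, we have $\mathcal L=\mathcal D$ and $\nabla\mathcal L=(\nabla_M\mathcal D,0)$. □

**Theorem 2.3.** *If $g\cdot\mathbf e_l\ge0$ on $\Gamma$, then every minimizer $\varphi$ of $\mathcal D$ on $M$ admits the exponent $1/4$.*

*Proof.* The function $F=\mathcal D-\mathcal D(\varphi)$ is a sum of non-negative functions of separate variables, one for each component of $V$. We may therefore assume that $V$ is connected.

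We first show that $H\ge0$. Replacing $\varphi\cdot\mathbf e_l$ by $w=|\varphi\cdot\mathbf e_l|$ does not decrease any product $\varphi_i\cdot\varphi_j$. By minimality, these products are unchanged for $i\sim j$. The new map is thus a minimizer with the same matrix $H$, and $Hw=b\cdot\mathbf e_l\ge0$. If $w$ vanishes at a free site, it then vanishes at its free neighbors. So either $w\equiv0$ or $w>0$ on $V$. In the first case, $f\mathbf e_l$ is a tangent vector for each $f\in\mathbf R^V$, and (4) gives $H\ge0$. In the second case,

$$\langle f,Hf\rangle=\sum_{i\sim j\text{ in }V}w_iw_j\Big(\frac{f_i}{w_i}-\frac{f_j}{w_j}\Big)^2+\sum_{i\in V}\frac{(Hw)_i}{w_i}f_i^2\ \ge\ 0 .$$

If $H$ is invertible, $\varphi$ is non-degenerate and admits the exponent $1/2$. Otherwise, by the Perron–Frobenius theorem, $\ker H$ is spanned by a positive vector $\phi$. Write $u_i=\varphi_i+\phi_iv+r_i$ with $v\in\mathbf R^l$ and $\sum\phi_ir_i=0$. Then $F\asymp|r|^2$ by (4). With $p_i=\varphi_i/\phi_i$, the constraints $|u_i|=1$ give

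$$\big|\,2p_i\cdot v+|v|^2\big|\le C|r|,\qquad\forall i\in V. \tag{5}$$

Let $p$ be the point of least norm in the affine hull of the $p_i$, and let $W$ be the orthogonal complement of the direction of this hull. The minimizers correspond to $\{v\in W:|v+p|=|p|\}$, and the kernel of the Hessian at $\varphi$ to $\{v\in W:v\cdot p=0\}$.

If $p\ne0$, this kernel is the tangent space of the manifold of minimizers, and the Morse–Bott lemma gives the exponent $1/2$. If $p=0$, an affine combination of the inequalities (5) gives $|v|^2\le C|r|$, so $|u-\varphi|\le CF^{1/4}$. An analytic function vanishing at $\varphi$ satisfies $|F|\le C|u-\varphi||\nabla F|$ near $\varphi$ (the Bochnak–Łojasiewicz inequality [2]). Thus $F^{3/4}\le C|\nabla F|$. □

**Remark 2.4.** The value $1/4$ is attained. Take two adjacent free sites with values $x,y$. Give the first two boundary neighbors with value $\mathbf e_1$, and the second two boundary neighbors with value $-\mathbf e_1$. Then $F=\frac12|x-y-2\mathbf e_1|^2$. Along $x,y=\pm\cos t\,\mathbf e_1+\sin t\,\mathbf e_l$ we have $F\asymp t^4$ and $|\nabla F|\asymp|t|^3$.

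## 3. Abstract results.

We consider a map $T$ of class $C^1$ near a critical point $\varphi$ of $F$, such that

$$F(Tu)\le F(u)-c|\nabla F(u)|^2,\qquad |Tu-u|\le C|\nabla F(u)|. \tag{H}$$

**Theorem 3.1.** *Let $m\ge2$ be an integer and let $F$ be analytic. Assume that $F\asymp|\xi|^2+t^{2m}$ in analytic coordinates $(\xi,t)$ centered at $\varphi$, with $t\in\mathbf R$. Then $\nu(\varphi)=1/(2m)$. If $T$ satisfies* (H), *there is a neighborhood $U$ of $\varphi$ such that, for almost every $u^0\in U$,*

$$|T^nu^0-\varphi|\asymp n^{-1/(2m-2)},\qquad n\ge1,$$

*with constants depending on $u^0$.*

*Proof.* By the Morse lemma with parameter $t$, we may assume that $F=|\xi|^2+f(t)$. Since $f(t)=\min_\xi F\asymp t^{2m}$, a change of the variable $t$ gives $F=|\xi|^2+t^{2m}$. Then $|\nabla F|\asymp|\xi|+|t|^{2m-1}$, and the best exponent is $1/(2m)$.

Let $U=\{F<\varrho\}$ in this chart. For small $\varrho$, this is a convex set invariant under $T$. Along an orbit, the values $F_n=F(u^n)$ satisfy $F_{n+1}\le F_n-cF_n^{2-1/m}$. Hence $F_n\le Cn^{-m/(m-1)}$, which gives the upper bound.

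For the lower bound, write $(\xi',t')=T(\xi,t)$. By (H) and the convexity of $t^{2m}$, there is $\lambda\in(0,1)$ such that

$$|\xi'|^2\le\lambda^2|\xi|^2+t^{2m}-t'^{\,2m}\le\lambda^2|\xi|^2+C|t|^{2m-1}\big(|\xi|+|t|^{2m-1}\big).$$

So, for some $\beta>0$,

$$|\xi'|\le\lambda|\xi|+\beta|t|^{2m-1}. \tag{6}$$

Fix $\mu\in(\lambda,1)$ and let $\mathcal H$ be the set of points of $U$ with $t\neq0$ and $(\mu-\lambda)|\xi|\le\beta|t|^{2m-1}$. In $\mathcal H$ we have

$$|t'-t|\le C|t|^{2m-1},\qquad(\mu-\lambda)|\xi'|\le\mu\beta|t|^{2m-1}.$$

For small $\varrho$, it follows that $\mathcal H$ is invariant and that $|t'|^{2-2m}\le|t|^{2-2m}+C$ there. Every orbit entering $\mathcal H$ therefore satisfies the lower bound.

Let $U_0$ be the Borel set of points of $U$ whose orbit avoids $\mathcal H$. Along such an orbit, $|\xi'|\le\mu|\xi|$ and $|t'-t|\le C|\xi|$, so $|u^n-\varphi|=O(\mu^n)$. It remains to show that $U_0$ is negligible.

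By (H) and (6), $DT(\varphi)(\xi,t)=(L\xi,\,t+b\cdot\xi)$ with $\|L\|\le\lambda$. Suppose that $\|DT-DT(\varphi)\|\le\eta$ on $U$. If the difference of two points of $U$ satisfies $|\delta\xi|\le\kappa|\delta t|$ with $\kappa\le1$, then their images satisfy

$$|\delta t'|\ge(1-\kappa|b|-2\eta)|\delta t|,\qquad|\delta\xi'|\le(\lambda\kappa+2\eta)|\delta t|.$$

We choose $\kappa$, and then $\eta$ and $\varrho$, so that $\mu':=1-\kappa|b|-2\eta>\mu$ and $\lambda\kappa+2\eta\le\mu\kappa$. The condition $|\delta\xi|\le\kappa|\delta t|$ is then preserved, and $|\delta t_n|\ge\mu'^{\,n}|\delta t_0|$. Two distinct points of $U_0$ thus never have the same coordinate $\xi$, and we conclude by Fubini's theorem. □

The next lemma is a global form of the argument behind prestress stability [4].

**Definition 3.2.** Let $X$ be a compact connected Riemannian manifold and let $Y\subset X$ be compact. A function $G$ is *flat on $Y$* if it is Lipschitz on $X$, is of class $C^2$ near $Y$, and vanishes on $Y$ together with its gradient.

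**Lemma 3.3.** *Let $Y\subset Z\subset X$ be compact. Assume that $F\ge c\operatorname{dist}(\cdot,Z)^2$ on $X$, that $G$ is flat on $Y$, and that $G\ge c\operatorname{dist}(\cdot,Y)^2$ on $Z$. Then for every small $\tau>0$ there is $c_\tau>0$ such that $F+\tau G\ge c_\tau\operatorname{dist}(\cdot,Y)^2$ on $X$.*

*Proof.* Given $x\in X$, let $z$ be a nearest point of $Z$, and set $\delta=\operatorname{dist}(x,z)$, $r=\operatorname{dist}(z,Y)$. We have $|G(x)-G(z)|\le C\delta(\delta+r)$. This follows from the mean value theorem if $\delta+r$ is small, and from the Lipschitz bound otherwise. Hence, for small $\tau$,

$$F(x)+\tau G(x)\ge c\delta^2+\tau(cr^2-C\delta r-C\delta^2)\ge\tfrac c2(\delta^2+\tau r^2).$$

Since $\operatorname{dist}(x,Y)\le\delta+r$, the lemma follows. □

## 4. Networks in the lattice.

A *network* is a finite connected graph whose edges have positive integer lengths $L_e$. Some vertices of degree one, the *anchors*, carry prescribed values in $S^{l-1}$. A *configuration* assigns points of $S^{l-1}$ to the other vertices. We denote by $\gamma(x,y)$ the geodesic distance on the sphere, and by $\gamma_e$ the distance between the values at the ends of $e$. We set

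$$E_k=\sum_e2k^2L_e\Big(1-\cos\frac{\gamma_e}{kL_e}\Big),\qquad E_\infty=\sum_e\frac{\gamma_e^2}{L_e}.$$

**4.1. Subdivision and embedding.** The *$k$-subdivision* of a network replaces each edge $e$ by a path with $kL_e$ edges. The following lemma shows that minimizing (1) over the interior points of these paths leaves $E_k/(2k)$.

**Lemma 4.1.** *Let $n\ge2$, $u_0,\dots,u_n\in S^{l-1}$ and $\gamma=\gamma(u_0,u_n)$. Let $\bar u_0,\dots,\bar u_n$ be equally spaced on a shortest arc from $u_0$ to $u_n$. Then*

$$\Big(\cos\frac\gamma n-\cos\frac\pi n\Big)|u-\bar u|^2\ \le\ \frac12\sum_{i=1}^n|u_i-u_{i-1}|^2-n\Big(1-\cos\frac\gamma n\Big)\ \le\ 2|u-\bar u|^2 .$$

*Proof.* The map $\bar u$ is discrete harmonic, with $H=2\cos(\gamma/n)I-A$. The eigenvalues of $A$ are $2\cos(j\pi/n)$ for $0<j<n$, so the claim follows from (4). □

A *drawing* in $\mathbf Z^d$ represents vertices by distinct sites and edges by simple lattice paths that meet only at common ends.

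**Lemma 4.2.** *Let $d\ge2$. Assume that a network has a drawing in $\mathbf Z^d$ in which every path has length at most $\Lambda$. Let $s\ge16\Lambda\max L_e$ be a multiple of $8$, and let $k=4s\Lambda$. Then the $k$-subdivision is isomorphic to an induced subgraph of $\mathbf Z^d$.*

*Proof.* Dilate the drawing by $s$, so that each path has even length at most $s\Lambda$. On each path, select one dilated unit segment, and erect on its middle quarter a square of side $s/4$ parallel to a coordinate plane. These squares are disjoint, and they meet the drawing only along their bases.

In each base, choose $s/8$ disjoint unit edges and replace them by rectangular detours of width one and of heights between $0$ and $s/4$. This adds to the length any even number up to $s^2/16$. We can thus give the path of $e$ the length $s\Lambda L_e$. A last dilation by $4$ removes all unwanted adjacencies. □

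Taking the anchors as $\Gamma$, we obtain a lattice problem.

**4.2. Wires, clamps and rings.** From now on $l\ge3$ and $\varepsilon\in(0,1)$ are fixed. Our networks are made of three kinds of parts. Each part has *relaxed* states, on which its energy is constant. We subtract this constant from its contribution to $E_k$, for every $k\le\infty$.

A **wire** is an edge of length one. It is relaxed when its ends have the same value.

A **clamp** at $p\in S^{l-1}$ joins a vertex $z$, by two edges of length one, to anchors with values

$$\sin\varepsilon\ p\pm\cos\varepsilon\ q,\qquad |q|=1,\quad q\perp p. \tag{7}$$

It is relaxed when $z=p$. The point $p$ is the midpoint of the unique shortest arc between the anchors, and it is at distance less than $\pi/2$ from both. So it is the unique minimizer of the energy $E_\infty$ of the clamp, and it is non-degenerate. This energy is therefore $\asymp|z-p|^2$. By rotation invariance, no constant below depends on the choice of $q$.

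A **ring** of angle $\alpha\in(0,\pi)$ is a cycle with successive vertices $x,y,x',y'$ and lengths proportional to $\alpha,\pi-\alpha,\alpha,\pi-\alpha$. Its energy $E_\infty$ is a multiple of

$$R_\alpha(x,x';y,y')=\frac{\gamma(x,y)^2+\gamma(x',y')^2}{\alpha}+\frac{\gamma(y,x')^2+\gamma(y',x)^2}{\pi-\alpha}-2\pi .$$

It is relaxed when $x'=-x$, $y'=-y$ and $\gamma(x,y)=\alpha$. It then runs once around a great circle at constant speed. The function $R_\alpha$ takes negative values, but it penalizes the angle as soon as one pair is antipodal:

$$R_\alpha(x,-x;y,y')=\frac{\pi}{\alpha(\pi-\alpha)}\Big[\big(\gamma(x,y)-\alpha\big)^2+\big(\gamma(x,-y')-\alpha\big)^2\Big]. \tag{8}$$

At a vertex of a relaxed clamp or ring, the two edges pull in opposite directions with the same ratio $\gamma_e/L_e$. Moreover $\gamma_e<\pi$ for each edge, so $\gamma_e^2$ is smooth nearby. Hence, for every $k\le\infty$, *the energy of each part is flat on its relaxed states*.

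**Lemma 4.3.** *Let $Y$ be a non-empty compact set of configurations of a given network in which all parts are relaxed. Then $|E_k-E_\infty|\le Ck^{-2}\operatorname{dist}(\cdot,Y)^2$.*

*Proof.* By the power series of the cosine, $E_k-E_\infty=\sum_e\psi_{k,e}(\gamma_e^2)$ with $\psi_{k,e}=O(k^{-2})$ in $C^2([0,\pi^2])$. This difference is thus $O(k^{-2})$ uniformly, and also in $C^2$ near $Y$. It is flat on $Y$, so Taylor's formula applies. □

## 5. A squaring cell.

We use a mechanism on $S^2=S^{l-1}\cap\operatorname{span}(\mathbf e_1,\mathbf e_2,\mathbf e_3)$. A crank $a$ moves on a small circle through $\mathbf e_3$. It drives two sliders $x$ and $y$, which stay at distance $\pi/4$ from $a$ on the great circles

$$\mathcal C_1=S^2\cap\mathbf e_2^\perp,\qquad\mathcal C_2=S^2\cap\mathbf e_1^\perp .$$

Let $Q$ be the isometry $\mathbf e_1\mapsto\mathbf e_3\mapsto\mathbf e_2\mapsto\mathbf e_1$ fixing the other basis vectors. The two circles are parametrized by $\omega(s)$ and $Q\omega(s)$, where

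$$\omega(s)=\sin(\tfrac\pi4+s)\,\mathbf e_1+\cos(\tfrac\pi4+s)\,\mathbf e_3 .$$

**5.1. The mechanism.** Each of $a,x,y$ has a primed partner. On $X'=(S^2)^2\times\mathcal C_1^2\times\mathcal C_2^2$ we consider

$$G_2=R_{\pi/4}(a,a';x,x')+R_{\pi/4}(a,a';y,y').$$

The *rest state* $o$ is given by $a=-a'=\mathbf e_3$, $x=-x'=\omega(0)$, $y=-y'=Q\omega(0)$. By the implicit function theorem, the states near $o$ in which both rings are relaxed form an analytic surface $\Sigma$. This surface is a graph over a neighborhood of $\mathbf e_3$ in the variable $a$.

When $a=\mathbf e_3$, each slider also has a second, mirror position at distance $\pi/4$ from $a$. In Section 6 it will be excluded by the neighboring cell. We account for this with the term

$$B=\chi(x_3-x_1)+\chi(x'_1-x'_3)+\chi(y_3-y_2)+\chi(y'_2-y'_3), \tag{9}$$

which will cancel when the cells are put together. Here subscripts denote coordinates, and $\chi$ is a smooth odd function that vanishes near $0$ and satisfies $\chi(\sqrt2)>0$.

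For small $\rho\in(0,\pi/4)$, let $\mathcal C_\rho\subset S^2$ be the circle of geodesic radius $\rho$ centered at $p_\rho=\cos\rho\,\mathbf e_3+\sin\rho\,\mathbf e_2$. We set

$$Z_1=\{a\in\mathcal C_\rho,\ -a'\in\mathcal C_\rho\}\subset X',\qquad Y=\Sigma\cap Z_1 .$$

**Lemma 5.1.** *The function $\chi$ can be chosen so that, for every small $\rho$:*

*1/ $B$ vanishes near $Y$, and $G_2+B\ge c\operatorname{dist}(\cdot,Y)^2$ on $Z_1$.*

*2/ The only point of $Y$ with $y=Q\omega(0)$ is $o$.*

*3/ Near $o$, the curve $Y$ has an analytic parametrization in which $x=\omega(s)$ and $y=Q\omega(f(s))$, with $f(s)=\frac12(1-\cot\rho)s^2+O(s^3)$.*

*Proof.* We first compute the Hessian of $G_2$ on $X'$ at $o$. For the first ring, we use longitude and latitude with equator $\mathcal C_1$. A point of latitude $\beta$ and a point of the equator, whose longitudes differ by $\theta\in(0,\pi)$, are at distance $\theta+\frac12\beta^2\cot\theta+O(\beta^4)$. At second order, the latitude of $a$ therefore contributes $\beta^2(\cot\frac\pi4+\cot\frac{3\pi}4)=0$, and the same holds for $a'$. The four gaps in longitude $\theta_i$, with rest values $\alpha_i$, add up to $2\pi$. They contribute

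$$\sum_i\frac{\theta_i^2}{\alpha_i}-2\pi=\sum_i\frac{(\theta_i-\alpha_i)^2}{\alpha_i}.$$

This is a non-negative form of rank three in the four longitudes. The same computation applies to the second ring, with equator $\mathcal C_2$.

The circles $\mathcal C_1$ and $\mathcal C_2$ are orthogonal at $\pm\mathbf e_3$, so the eight longitudes are coordinates on $X'$ near $o$. The Hessian is thus non-negative, with a kernel of dimension two. Since $G_2$ and its gradient vanish on $\Sigma$, this kernel is $T_o\Sigma$. Let $\sigma(a)$ be the point of $\Sigma$ above $a$. By Taylor's formula, there is an open neighborhood $O$ of $o$, independent of $\rho$, in which

$$B(z)=0,\qquad G_2(z)\ge c\,|z-\sigma(a)|^2. \tag{10}$$

Next we consider the slice $a=-a'=\mathbf e_3$. There, by (8), $G_2+B$ is the sum of

$$\frac{16}{3\pi}\Big(\gamma(\mathbf e_3,x)-\frac\pi4\Big)^2+\chi(x_3-x_1)$$

and of three analogous functions of $-x'$, $y$ and $-y'$. On $\mathcal C_1$, the square vanishes only at $(\pm\mathbf e_1+\mathbf e_3)/\sqrt2$. The term $\chi$ is zero near the first point and positive near the second. After multiplying $\chi$ by a small positive constant, we obtain $G_2+B>0$ on the slice, except at $o$.

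The set $Z_1$ lies within $O(\rho)$ of the slice. By compactness, $G_2+B$ has a positive lower bound on $Z_1\setminus O$ for small $\rho$, and also $Y\subset O$. On $Z_1\cap O$ we use (10), noting that $\sigma(a)\in Y$. This proves 1/.

The center $p_\rho$ lies on the arc from $\mathbf e_3$ to $Q\omega(0)$. For $a\in\mathcal C_\rho$, the triangle inequality gives $\gamma(a,Q\omega(0))\le\rho+(\pi/4-\rho)$, with equality only at $a=\mathbf e_3$. This proves 2/.

Finally, near $\mathbf e_3$ the circle $\mathcal C_\rho$ is given by $a=(r,\frac12r^2\cot\rho,1-\frac12r^2)+O(r^4)$. The equations $a\cdot\omega(s)=a\cdot Q\omega(t)=1/\sqrt2$ yield $s=r+O(r^2)$ and $t=\frac12(1-\cot\rho)r^2+O(r^3)$. This proves 3/. □

**5.2. The network.** We fix $\rho=\pi/J$, where $J$ is a large multiple of $4$. The mechanism is then a linkage with three moving joints $x,a,y$ and the following bars:

- two *coupling* bars of angle $\pi/4$, from $a$ to $x$ and from $a$ to $y$;
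- *guiding* bars of angle $\pi/2$ from $x$ to $\mathbf e_2$, from $y$ to $\mathbf e_1$, and from each moving joint to each of $\mathbf e_4,\dots,\mathbf e_l$;
- a guiding bar of angle $\rho$ from $a$ to $p_\rho$.

Each guiding bar ends at a fixed joint of its own, so the linkage is a tree.

The *cell* is the following network. Every bar is replaced by a separate ring of the same angle, which has an unprimed and a primed vertex for each of the two joints. For a joint fixed at $p$, these two vertices are clamped at $p$ and $-p$. For a moving joint, the unprimed vertices are linked by a path of wires, and the primed vertices by another path, in the same order. For $x$ and $y$, both paths are prolonged by one wire. The new ends are the two *input* terminals (for $x$) and the two *output* terminals (for $y$). All degrees are at most four.

A guiding ring of angle $\alpha$ gets the integer lengths $L'J\alpha/\pi$ and $L'J(\pi-\alpha)/\pi$. For coupling rings, we replace $L'$ by $LL'$. We identify $Y$ and $Z_1$ with sets of configurations in which all wires and clamps are relaxed, and we evaluate $B$ at the terminals.

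**Lemma 5.2.** *There are integers $L,L',k_0$, with $\tau=\pi/(JLL')$ as small as we wish, such that for $k\ge k_0$ and for all configurations of the cell,*

$$E_k+\tau B\asymp\operatorname{dist}(\cdot,Y)^2. \tag{11}$$

*Proof.* Let $G_0$ be the energy of the wires and clamps, and let $G_1$ be the sum of the functions $R_\alpha$ over the guiding rings. Then

$$E_\infty+\tau B=G_0+\frac{\pi}{JL'}\Big(G_1+\frac1L(G_2+B)\Big).$$

All parts are relaxed on $Y$, so $G_0,G_1,G_2$ and $B$ are flat on $Y$. This gives the upper bound for $k=\infty$.

Let $Z_0\simeq(S^{l-1})^6$ be the zero set of $G_0$. On $Z_0$, formula (8) applies to every guiding ring. It expresses $G_1$ as a sum of squares of equations that define $Z_1$ transversally. So $G_1\ge c\operatorname{dist}(\cdot,Z_1)^2$ on $Z_0$. By Lemma 5.1 and Lemma 3.3, applied to $Y\subset Z_1\subset Z_0$, we have for large $L$

$$G_1+\frac1L(G_2+B)\ge c\operatorname{dist}(\cdot,Y)^2\qquad\text{on }Z_0 .$$

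We also have $G_0\ge c\operatorname{dist}(\cdot,Z_0)^2$ on the space of all configurations. A second application of Lemma 3.3, to $Y\subset Z_0$ in this space, gives the lower bound for $k=\infty$ and all large $L'$. Lemma 4.3 extends both bounds to large finite $k$. □

## 6. Application to Alouges' algorithm.

We can now prove Results 2 and 3.

**Theorem 6.1.** *Let $d\ge2$, $l\ge3$ and $\varepsilon\in(0,1)$. There is $C=C(l,\varepsilon)$ such that for every $K\ge1$ there is a lattice problem in $\mathbf Z^d$ with the following properties.*

*1/ We have $|g\cdot\mathbf e_l|\le\varepsilon$ on $\Gamma$. Moreover, $N\le CK$ if $d\ge3$, and $N\le CK^3$ if $d=2$.*

*2/ The energy $\mathcal D$ has a unique minimizer $\varphi$ on $M$, and $\nu(\varphi)=2^{-K-1}$.*

*3/ For almost every $u^0$ in a neighborhood of $\varphi$, the algorithm* (2) *satisfies*

$$|u^n-\varphi|\asymp n^{-1/(2^{K+1}-2)},$$

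*with constants depending on the problem and on $u^0$.*

*Proof.* **Step 1. The network.** Let $P$ be the reflection exchanging $\mathbf e_1$ and $\mathbf e_3$. We take two chains of $K$ cells. In the $j$-th cell, the clamped positions are transformed by $Q^{j-1}$ in the first chain and by $PQ^{j-1}$ in the second.

In each chain, we identify the output terminals of a cell with the input terminals of the next. We also identify the input terminals of the two first cells. The rest positions agree, because $P\omega(s)=\omega(-s)$. The four remaining terminals are clamped at their rest positions. In every clamp we choose $q\perp\mathbf e_l$, which is possible since $l\ge3$. By (7), $|g\cdot\mathbf e_l|\le\varepsilon$.

The terms (9) cancel at the identified terminals. Indeed, an output value $y$ of one cell reads $x=Q^{-1}y$ in the frame of the next, so $x_3-x_1=y_2-y_3$, and $\chi$ is odd. Likewise, $P$ changes the sign of $x_3-x_1$. At each of the four remaining terminals, the leftover term is at most $C\tau|z-p|^2$ in absolute value. For small $\tau$ and large $k$, it is absorbed by the energy of the clamp. Summing (11), we find $k_0$, *independent of $K$*, such that for $k\ge k_0$

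$$E_k\asymp\sum_{\text{cells}}\operatorname{dist}(\cdot,Y)^2+\sum_{\text{four ends}}|z-p|^2, \tag{12}$$

each cell being read in its own frame.

**Step 2. The lattice problem.** Let $d\ge3$. The cell has degrees at most four, so it can be drawn in a box of $\mathbf Z^3$. We place the input terminals on one face, the output terminals at the corresponding points of the opposite face, and everything else inside. Translating and reflecting this box, and adding the four clamps, we obtain a drawing with $\Lambda$ independent of $K$. Lemma 4.2 then applies with some $k\ge k_0$ independent of $K$, and $N\le CK$.

For $d=2$, we observe that the network is planar. A ring with its two diagonals is a complete graph on four vertices, which is planar. The two wire paths of a joint, with one rung for each bar, form a ladder. The whole linkage is a tree. So the network is obtained by gluing planar graphs along edges (a rung to a diagonal) in a tree-like way, then deleting edges and adding pendant ones. These operations preserve planarity.

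A planar graph with $n$ vertices and degrees at most four has a drawing in $\mathbf Z^2$ whose paths have length $O(n)$ [16]. Lemma 4.2 applies with $\Lambda=O(K)$ and $k=O(K^2)$, so $N\le CK^3$.

**Step 3. The minimizer.** Let $\varphi$ be the rest configuration, extended along the paths by equally spaced points. Let $F=\mathcal D-\mathcal D(\varphi)$. By Lemma 4.1 and (12), $F\ge E_k/(2k)\ge0$.

If $F(u)=0$, every cell is in $Y$ and the last outputs are at rest. By Lemma 5.1 2/ and backward induction along each chain, all cells are at rest. Then every $\gamma_e$ is less than $\pi$, and Lemma 4.1 gives $u=\varphi$.

**Step 4. The growth of $F$.** For $u$ near $\varphi$, let $\Delta(u)^2$ be the right-hand side of (12), plus the sum of the terms $|u-\bar u|^2$ of Lemma 4.1 over all paths. Then $\Delta$ is Lipschitz and $F\asymp\Delta^2$. Constants may now depend on $K$.

We define an analytic curve $\zeta(t)\in M$ through $\varphi$. The $j$-th cell is placed in $Y$, with parameter $f^{\circ(j-1)}(t)$ in the first chain and $f^{\circ(j-1)}(-t)$ in the second. The paths are filled with equally spaced points. By Lemma 5.1 3/, the values at identified terminals agree, $\zeta'(0)\ne0$, and

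$$\Delta(\zeta(t))\asymp|f^{\circ K}(t)|+|f^{\circ K}(-t)|\asymp|t|^m,\qquad m:=2^K .$$

Choose analytic coordinates $(\xi,t)$ on $M$ in which $\zeta(t)=(0,t)$. Since $\Delta$ is Lipschitz, $\Delta\le C(|\xi|+|t|^m)$.

Conversely, each cell of $u$ is within $\Delta$ of a point of $Y$, with parameter $s_j$ in the first chain and $s'_j$ in the second. Comparing values at the terminals, we get

$$|s_1+s'_1|+|f(s_K)|+\sum_{j<K}\big(|s_{j+1}-f(s_j)|+|s'_{j+1}-f(s'_j)|\big)\le C\Delta .$$

Hence $|u-\zeta(s_1)|+|s_1|^m\le C\Delta$, which gives $|\xi|+|t|^m\le C\Delta$. We have shown that $F\asymp|\xi|^2+t^{2m}$. By Theorem 3.1, $\nu(\varphi)=2^{-K-1}$.

**Step 5. The algorithm.** The vector $v$ in (2) represents $-dF(u)$ on $T_uM$ for the scalar product associated with $2\mathcal D$. So $T$ is analytic and $|v|\asymp|\nabla F(u)|$. The normalization in (2) is the projection onto the unit ball, which is 1-Lipschitz. As in [1] and [13, Theorem 6.3], this gives

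$$|Tu-u|\le|v|,\qquad\mathcal D(Tu)\le\mathcal D(u+v)=\mathcal D(u)-\mathcal D(v).$$

Thus (H) holds, and 3/ follows from Theorem 3.1. □

Combining this with Theorem 2.2, we obtain:

**Corollary 6.2.** *Let $d,l\ge3$. Let $\nu_N$ be the infimum of $\nu(\varphi)$ over the discrete harmonic maps of all lattice problems with at most $N$ sites. There is $c>0$ such that, for large $N$,*

$$6^{-(l+1)N}\le\nu_N\le2^{-cN}.$$

*For each $\varepsilon>0$, the same bounds hold, with $c$ depending on $\varepsilon$, if the infimum is restricted to unique minimizers of problems with $g\cdot\mathbf e_l\ge-\varepsilon$. For $\varepsilon=0$, this restricted infimum equals $1/4$, by Theorem 2.3 and Remark 2.4.*

**Remark 6.3.** Step 5 uses the algorithm only through (H). Conclusion 3/ therefore holds for every $C^1$ iteration satisfying (H). This includes the scheme [13, (53)] for the harmonic map flow, with any time step. The proof of Theorem 3.1 also gives $\mathcal D(u^n)-\mathcal D(\varphi)=o(1/n)$ for every $K$, so monitoring the energy does not reveal how slowly the maps converge.

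**Remark 6.4.** For $d\ge3$, one can also require that every free site has all its $2d$ neighbors in $\Omega$, as in the usual finite difference stencil, with $C$ now depending on $d$. We add the missing neighbors to $\Gamma$, with values in $\mathbf e_l^\perp$ that sum to zero around each free site. This changes $\mathcal D$ only by a constant.

Such values exist because of the last dilation in Lemma 4.2. A free site in $4\mathbf Z^d$ has at least two missing neighbors, adjacent to no other free site. We give them equally spaced values on a great circle of $\mathbf e_l^\perp$. The other missing neighbors have the form $v+\sigma\mathbf f_i+\sigma'\mathbf f_j$ or $v+2\mathbf f_i+\sigma'\mathbf f_j$, where $v\in4\mathbf Z^d$, $\sigma,\sigma'=\pm1$, and $\mathbf f_i\ne\mathbf f_j$ are basis vectors of $\mathbf Z^d$. We give them the values $\sigma\sigma'\mathbf e_1$ and $\sigma'\mathbf e_1$ respectively.

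**Remark 6.5.** Our construction does not cover circle-valued maps ($l=2$; see [8] for exponents in the related Kuramoto model). It also does not cover full cubes with data prescribed only on their faces. For $d=2$, we do not know whether $N\le CK^3$ can be improved to $N\le CK$.
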